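\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand\kw[1]{\mathsf{#1}}
\newcommand\sif[3]{\kw{if}\;#1\;#2\;#3}
\newcommand\slet[2]{\kw{let}\;#1=#2\;\kw{in}\;}
\newcommand\unk{{\bullet}}
\newcommand\hole{[\;]}
\newcommand\st[1]{\langle #1\rangle}
\newcommand\den[1]{[\![#1]\!]}
\newcommand\step{\longmapsto}
\newcommand\Nat{\mathbb{N}}
\newcommand\Mul{\kw{Mul}}
\newcommand\tg{\kw{tag}}
\newcommand\dat{\kw{dat}}
\newcommand\fail{\kw{fail}}
\newcommand\widen{\kw{widen}}

\begin{document}

\title{Deciding Blame without Widening\\ in Finite-Address Symbolic Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tobin-Hochstadt and Van Horn make symbolic execution with contracts
computable by widening values, bounding environments and bounding
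control. We ask which of these approximations are needed to decide
whether the machine reports blame.

We show that widening can be dropped. With bounded environments and
control, blame is decidable even though pairs and linear integer
arithmetic are exact and every state has its own store. We assume that
allocation and the proof system for contracts are finite-state and do
not inspect the values of integers, and that monitors copy a value only
by binding it. The sets of numeric inputs on which such machines report
blame are exactly those definable in existential Presburger arithmetic
with divisibility.

If the stack is exact as well, blame becomes undecidable under
monovariant binding. Addition with equality suffices for this, and so do
pairs. With exact environments, blame is undecidable however values and
control are approximated. Together with the known pushdown case, this
settles all eight combinations of the three approximations.
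\end{abstract}

\section{Three ways to force termination}

A symbolic executor verifies a module by showing that no path blames it,
and there are usually infinitely many paths. To deal with this,
Tobin-Hochstadt and Van Horn~\cite[\S5]{thvh} restate their semantics of
contracts as a machine with three adjustable approximations. Results of
primitive operations can be \emph{widened} into a finite set. Variable
bindings can be made to share finitely many addresses, which
\emph{bounds environments}. Continuations can be made to share finitely
many addresses, which \emph{bounds control}. They observe that it takes
all three to make exploration of the state space converge on every
program.

Deciding whether blame is reachable does not require a finite state
space, however. It is known that control can be left exact, since the
other two approximations yield a pushdown system~\cite{earl,saam}.
Widening looks harder to do without. A single address can accumulate
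unboundedly many integers and trees, the accumulated sets differ from
path to path, and they determine which branches can be taken.

Widening also loses information that the other approximations keep. The
program in figure~\ref{fig:intro} picks $d\geq2$ and fails if two
multiples of $d$ differ by one. A sound widening with finite range must
turn some numbers into symbolic values. The test can then succeed, and a
false alarm follows. Without widening there is no alarm, even if the
machine has just one address per variable and per program point. But
that machine has infinitely many states, and its silence rests on a fact
about divisibility.

\begin{figure}[t]
\[
\begin{array}{l}
\Mul(A)\;=\;\mu g.\,\sif{\unk}{0}{(A+g)}\\[1mm]
\slet{d}{2+\Mul(1)}\sif{(\Mul(d)=1+\Mul(d))}{\fail}{0}
\end{array}
\]
\begin{center}
\begin{tabular}{llll}
Environments & Control & Values & Blame\\ \hline
bounded & either & widened & decidable~\cite{thvh,earl,saam}\\
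bounded & bounded & exact & decidable (theorem~\ref{thm:main})\\
bounded & exact & exact & undecidable (theorems~\ref{thm:numbers} and~\ref{thm:pairs})\\
exact & either & either & undecidable (theorem~\ref{thm:env})
\end{tabular}
\end{center}
\caption{A program on which widening causes a false alarm, and the
classification. A test of the unknown value $\unk$ takes both branches.}
\label{fig:intro}
\end{figure}

We show that facts about addition and divisibility are all that such a
machine ever needs. The main difficulty is that it is neither concrete
nor set-based. A variable bound once denotes one exact value, possibly a
tree with arbitrarily many integers at its leaves, and all its uses must
agree. A variable bound repeatedly denotes a growing set whose members
are computed from those exact values. We show that a run can be
summarized by boundedly many exact choices, and that each chosen tree can
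be traded for boundedly many integers.

After recalling the machine (\S\ref{sec:machine}), we develop the
decision procedure and characterize what the machine can report
(\S\ref{sec:decide}). We then make control exact (\S\ref{sec:control})
and environments exact (\S\ref{sec:env}), and lose decidability each
time. Earlier work is discussed in \S\ref{sec:related}. The longer proofs
are in appendix~\ref{app:proofs}.

\paragraph{Contributions}
All results concern the machine of \S\ref{sec:machine}, which has
per-state stores, no multiplication and no abstract garbage collection.
\begin{enumerate}
\item For finite-state allocators and proof systems that ignore the
  values of integers, we decide blame with exact integers and pairs.
\item We show that the sets of inputs on which these machines report
  blame are exactly the sets definable in existential Presburger
  arithmetic with divisibility. The problem is NEXP-hard.
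\item With monovariant bindings, exact values and an exact stack, we
  obtain every recursively enumerable set. The problem remains
  undecidable for programs without numbers.
\item With exact environments, we prove undecidability for every
  widening and every approximation of control.
\end{enumerate}

\section{The symbolic machine}
\label{sec:machine}

\subsection{Syntax}

The language is Symbolic Core Racket~\cite{thvh}. We extend its naturals
to integers, with subtraction and comparison.
\[
\begin{array}{rcl}
E&::=&X\mid f^\ell\mid n\mid\kw{tt}\mid\kw{ff}\mid\kw{empty}\mid\unk\mid
 \lambda X.E\mid\mu X.E\mid (E\;E)^\ell\mid\sif EEE\\
 &\mid&O(E)^\ell\mid O(E,E)^\ell\mid\kw{mon}^{f,g}_h(C,E)\mid E\cdot C\mid
 \kw{blame}^\ell_{\ell'}\\
C&::=&\kw{flat}(E)\mid C\mapsto\lambda X.C\mid\st{C,C}\mid C\wedge C\mid
 C\vee C\mid\mu X.C\mid X\\
O&::=&+\mid-\mid{=}\mid{<}\mid\kw{cons}\mid\kw{car}\mid\kw{cdr}\mid
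 \kw{num?}\mid\kw{bool?}\mid\kw{empty?}\mid\kw{cons?}\mid\kw{proc?}\mid\kw{false?}
\end{array}
\]
A program consists of modules $(\kw{module}\;f\;C\;E)$ and a main
expression. The forms $\kw{mon}$, $E\cdot C$ and $\kw{blame}$ arise only
during execution; $E\cdot C$ makes the value of $E$ remember $C$. The
prelude of~\cite{thvh} that exposes each module to a demonic context is
an ordinary expression and can be included in the main one.

We write $\kw{let}$ and $E;E'$ for the usual applications of a
$\lambda$, and $E\wedge E'$ for $\sif E{E'}{\kw{ff}}$. The choice
$\kw{amb}(E_1,\dots,E_r)$ is a nest of tests of $\unk$. Every use of an
abbreviation is a new copy with new bound variables.

\subsection{Transitions}

An environment $\rho$ maps variables to addresses, and a store $\sigma$
maps addresses to sets. The store $\sigma\sqcup[a\mapsto e]$ adds $e$ to
$\sigma(a)$. Each value carries a set $\mathcal C$ of remembered contract
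closures $(C,\rho)$, which we omit when it is irrelevant.
\[
\begin{array}{rcl}
V&::=&U/\mathcal C\qquad\qquad
U\;::=\;n\mid\kw{tt}\mid\kw{ff}\mid\kw{empty}\mid\unk\mid(\lambda X.E,\rho)\mid(V,V)\\
F&::=&\hole\,(E,\rho)\mid V\,\hole\mid\kw{if}\,\hole\,(E,E,\rho)\mid O(\hole)\mid
 O(\hole,(E,\rho))\mid O(V,\hole)\\
 &\mid&\kw{mon}((C,\rho),\hole)\mid\hole\cdot(C,\rho)\\
c&::=&(E,\rho)\mid V\qquad\qquad\kappa\;::=\;\kw{halt}\mid F::a
\end{array}
\]
A frame $F$ also records its labels and the program point of the
expression that its hole awaits. A state is $\st{c,\sigma,\kappa}$, or
$\st{c,\sigma,a}$ when a continuation is about to be fetched. Execution
starts from the main expression, the empty store and $\kw{halt}$.
Figure~\ref{fig:machine} gives the core rules. Appendix~\ref{app:defs}
gives those for modules, contracts and symbolic values.

\begin{figure}[t]
\[
\begin{array}{lrcll}
\text{pop}&\st{c,\sigma,a}&\step&\st{c,\sigma,\kappa}&\kappa\in\sigma(a)\\
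\text{const}&\st{(E,\rho),\sigma,\kappa}&\step&\st{V,\sigma,\kappa}&\\
\text{var}&\st{(X,\rho),\sigma,\kappa}&\step&\st{c,\sigma,\kappa}&c\in\sigma(\rho(X))\\
\text{rec}&\st{(\mu X.E,\rho),\sigma,\kappa}&\step&
 \multicolumn{2}{l}{\st{(E,\rho[X\mapsto b]),\sigma\sqcup[b\mapsto(\mu X.E,\rho)],\kappa}}\\
\text{push}&\st{(E,\rho),\sigma,\kappa}&\step&
 \multicolumn{2}{l}{\st{(E',\rho),\sigma\sqcup[a\mapsto\kappa],F::a}}\\
\text{shift}&\st{V,\sigma,\hole\,(E,\rho)::a}&\step&\st{(E,\rho),\sigma,V\,\hole::a}\\
&\st{V,\sigma,O(\hole,(E,\rho))::a}&\step&\st{(E,\rho),\sigma,O(V,\hole)::a}\\
\text{if}&\st{V,\sigma,\kw{if}\,\hole\,(E_1,E_2,\rho)::a}&\step&\st{(E_i,\rho),\sigma,a}\\
\text{prim}&\st{V,\sigma,O(\vec V,\hole)::a}&\step&\st{\widen(A),\sigma,a}&A\in\delta(O,\vec V,V)\\
\text{call}&\st{V,\sigma,(\lambda X.E,\rho)\,\hole::a}&\step&
 \multicolumn{2}{l}{\st{(E,\rho[X\mapsto b]),\sigma\sqcup[b\mapsto V],a}}
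\end{array}
\]
\caption{Core transitions. In const, $E$ is a literal, $\unk$ or a
$\lambda$, and $V$ is its value. In push, $E$ is a compound expression,
$E'$ is the subexpression evaluated first, and $F$ is the rest of $E$. In
if, $i=1$ is allowed unless $V$ proves $\kw{false?}$, and $i=2$ unless
$V$ refutes it. Blame is never widened.}
\label{fig:machine}
\end{figure}

A \emph{proof system} says whether a value proves, refutes or leaves open
a contract or predicate. It is exact for the built-in predicates on
non-symbolic values, and leaves them all open on $\unk$. The relation
$\delta$ performs arithmetic and comparison on concrete numbers, builds
pairs, and selects from concrete pairs. In every other case its answers
are Booleans, symbolic values or blame. They are determined by the proof
system and the remembered contracts of the operands, as in~\cite{thvh}.

The machine differs from the one in the appendix of~\cite{thvh} in three
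respects. Popping is a separate step, and we supply a rule for $\mu$.
More importantly, a monitor that must expand a contract binds the checked
value to a variable, where that machine copies it into frames. Thus a
value is copied only through the store. Our decision procedure relies on
this convention. Our lower bounds use no contracts.

\subsection{Tags and allocators}

An \emph{atom} is a value that is neither a number nor a pair. Given a
program and finitely many binding addresses, there are finitely many
closures, contract closures and atoms. In this situation we call the
proof system \emph{finite-state} if it comes with a map $\tg$ from values
to a finite set, and with finite tables, such that:
\begin{enumerate}
\item $\tg(V)$ determines the remembered contracts of $V$, whether $V$ is
  a number, a pair or an atom, and $V$ itself if it is an atom;
\item $\tg(n/\emptyset)$ does not depend on $n$, the tag of a new pair is
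  determined by the tags of its components, and $\tg(V\cdot(C,\rho))$ is
  determined by $\tg(V)$ and $(C,\rho)$;
\item $\tg(V)$ determines what $V$ proves and refutes.
\end{enumerate}
The proof system of~\cite{thvh} has this form. Its judgments about a
value depend only on the outer constructor, the remembered contracts and
the judgments about the immediate components. A tag can record these.

Bindings and continuations have disjoint address spaces. The address $b$
in figure~\ref{fig:machine} comes from the \emph{binding allocator}, and
the address $a$ in the push rule from the \emph{continuation allocator}.
An allocator is \emph{exact} if it always returns a fresh address. It is
\emph{finite} if it is a finite-state transducer that reads the control
and top frame of each successive state. It sees expressions as program
points and values as tags. We leave its state implicit.

Finite allocators include the usual ones based on bounded call histories.
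The \emph{monovariant} allocators use one address for each variable, one
for $\kw{halt}$, and one for the frames of each program point. Values are
\emph{exact} if $\widen$ is the identity, and \emph{widened} if it is
computable and has a given finite range.

\subsection{The blame problem}

The \emph{blame problem} asks whether the machine can reach a state whose
control is a given blame expression $\beta$. We also allow programs with
\emph{parameters} $z_1,\dots,z_k$ in place of some numeric literals. The
\emph{alarm set} of such a program consists of the tuples in $\Nat^k$ for
which $\beta$ is reachable. In our constructions $\fail$ is
$(\kw{ff}\;\kw{ff})^\ell$, with a label $\ell$ used nowhere else, and
$\beta$ is the blame that it raises.

\section{Exact values with bounded environments and control}
\label{sec:decide}

In this section values are exact, both allocators are finite and the
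proof system is finite-state. We translate the machine in stages into
\emph{existential Presburger arithmetic with divisibility} (EPAD), the
existential theory of $(\Nat;0,1,+,\leq,\mid)$. Both sides of the
divisibility relation may contain variables.

We use two classical theorems. EPAD is
decidable~\cite{beltyukov,lipshitz}. The vectors of letter counts of the
words in a context-free language form a computable finite union of sets
$b+\Nat p_1+\dots+\Nat p_r$~\cite{parikh}.

\subsection{Grow-only systems}

We first separate the finite part of the machine from its data. Fix a
finite set of field names $\alpha$, each of sort \emph{integer} or
\emph{record}. A \emph{datum} is an integer, or a record
$\{\alpha:d,\alpha':d'\}$ with two distinct fields that hold data of
their sorts. We use well-sorted terms
\[
t::=n\mid x\mid t+t\mid t-t\mid\{\alpha:t,\alpha':t\}\mid t.\alpha .
\]
Selecting an absent field is undefined, and so is any term with an
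undefined subterm.

A \emph{grammar} is a finite set of productions $N\to t$, where sorted
nonterminals may occur as leaves of $t$. Given values for the variables,
$\den N$ is the set of defined values of the terms derivable from $N$.
Two occurrences of a variable have the same value, whereas two
occurrences of a nonterminal are independent.

A \emph{grow-only system} has finitely many control states and finitely
many sorted \emph{cells}. A store $\sigma$ gives each cell a set of data,
initially empty. The system has a grammar whose leaves may include
parameters and cells. Each occurrence of a cell $Z$ stands for any member
of $\sigma(Z)$, and we write $\den N_\sigma$ for the resulting sets.
There are finitely many edges between control states, of two kinds:
\begin{itemize}
\item a \emph{write} $(N,Z)$ chooses $d\in\den N_\sigma$ and adds it to
  $\sigma(Z)$;
\item a \emph{test} $(N,\bowtie)$ chooses an integer $d\in\den N_\sigma$
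  with $d\bowtie0$, where ${\bowtie}\in\{=,\neq,<,\geq\}$.
\end{itemize}
An edge is \emph{enabled} if such a choice exists.

\begin{lemma}
\label{lem:system}
From a program and a blame expression one can compute a grow-only system,
with an initial and a target state, in which the target is reachable for
exactly the parameters in the alarm set.
\end{lemma}

The reason is that the machine computes with a single accumulator and
gives it up whenever it writes a value. The details are in
appendix~\ref{app:proofs}.

\subsection{Accelerating loops}

A \emph{chain} is a list of constraints
\[
x_1\in(G_1,S_1),\quad\dots,\quad x_m\in(G_m,S_m),
\]
together with conditions $x_i\bowtie0$ on some integer variables. Here
$S_i$ is a nonterminal of the grammar $G_i$, which mentions only
parameters and $x_1,\dots,x_{i-1}$. A solution satisfies the conditions
and gives each $x_i$ a value in $\den{S_i}$. The chain \emph{defines} the
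set of parameters for which it has a solution. A finite family of chains
defines the union of these sets.

An edge that has been taken once stays enabled, because cells only grow.
A loop that has been traversed once can therefore be repeated until it
has produced any finite part of its least fixed point. This leaves only
boundedly many choices that matter individually.

\begin{lemma}
\label{lem:chains}
The set of parameters for which a grow-only system reaches its target is
defined by a computable finite family of chains.
\end{lemma}

\begin{proof}
Consider a path $e_1\dots e_m$ through control states $p_0,\dots,p_m$,
with $p_0$ initial. Let $D_i=\{e_1,\dots,e_i\}$. Let $H_i$ be the set of
edges that lie on a closed walk through $p_i$ using only edges of $D_i$.
An \emph{accelerated run} along the path consists of data $d_i$ and
possibly infinite stores $\sigma_i$. The store $\sigma_0$ is empty, and
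$d_i$ is a legal choice for $e_i$ in $\sigma_{i-1}$. The store $\sigma_i$
is the least one that contains the result of that step and satisfies
$\den N_{\sigma_i}\subseteq\sigma_i(Z)$ for each write $(N,Z)$ in $H_i$.
By monotonicity, every run gives an accelerated run with the same
choices.

Conversely, fix an accelerated run. We claim that for each finite
$\tau\subseteq\sigma_i$, some run takes every edge in $D_i$ and ends at
$p_i$ with a store containing $\tau$. This is trivial for $i=0$. For
$i>0$, derivations are finite, so there is a finite
$\tau'\subseteq\sigma_{i-1}$ from which all of $\tau$ is produced by
$e_i$ with choice $d_i$, followed by finitely many writes from $H_i$.
Take the run for $\tau'$ given by induction and extend it by $e_i$. For
each required write, go around a closed walk in $D_i$ through $p_i$ that
contains it. Every edge on the walk has been taken before, so it is
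enabled, and extra writes do no harm. This proves the claim.

Now suppose $i<j$, $p_i=p_j$ and $D_i=D_j$. Then $e_{i+1}\dots e_j$ is a
closed walk in $D_i$. Its edges lie in $H_i$, and $H_l=H_i$ for
$i\leq l\leq j$. Since $\sigma_i$ is closed under the writes in $H_i$, we
have $\sigma_j=\sigma_i$, so the segment can be deleted. In a shortest
accelerated run to the target, the pairs $(p_i,|D_i|)$ are therefore
distinct. With $s$ control states and $e$ edges, it suffices to consider
paths of length less than $s(e+1)$.

For each such path to the target we build a chain. For $0\leq i\leq m$,
make a copy of the grammar with nonterminals $N^i$, replacing each cell
$Z$ by a nonterminal $Z^i$. For $i\geq1$ add
\[
Z^i\to Z^{i-1},\qquad Z^i\to x_i\ \text{ if $e_i$ writes to $Z$},\qquad
Z^i\to N^i\ \text{ for each write $(N,Z)$ in $H_i$}.
\]
If $e_i$ has nonterminal $N$, constrain $x_i$ by $N^{i-1}$ in the union
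of the copies below $i$. Add $x_i\bowtie0$ if $e_i$ is a test. By
induction $\den{Z^i}=\sigma_i(Z)$, so the solutions are exactly the
accelerated runs along the path.
\end{proof}

\subsection{Eliminating pairs}

A record variable may contain arbitrarily many integers. Later
constraints can extract them along regular sets of paths and add up any
number of them. They can also copy subtrees into other record variables,
which creates correlations. If $x$ is a list of pairs and $y$ is one of
its elements, then the two components of $y$ must come from the same
place in $x$. We record such places with \emph{pins}.

In a \emph{pinned chain}, each record variable $x$ has its own finite set
of pins. A solution gives $x$ a value and also a partial map from its
pins to nodes of that value. The \emph{trace} of the node reached by
fields $\alpha_1\dots\alpha_r$ is
\[
\pi_0\,\alpha_1\,\pi_1\cdots\alpha_r\,\pi_r,
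\]
where $\pi_j$ is the set of pins at the node $\alpha_1\dots\alpha_j$. Let
$R$ be a regular set of traces that all end at nodes of one sort. The
\emph{query} $x.R$ denotes the set of data, without pins, at the nodes of
$x$ whose traces lie in $R$. The productions of a pinned chain have the
forms
\[
N\to n\ \mid\ u\ \mid\ N'\ \mid\ N'\pm N''\ \mid\
\{\alpha:N',\alpha':N''\}\ \mid\ x.R,
\]
where $u$ is a parameter or an integer variable. In particular, an
integer nonterminal depends on record variables only through
integer-valued queries.

\begin{lemma}
\label{lem:paths}
The set defined by a chain is defined by a computable finite family of
pinned chains.
\end{lemma}

\begin{lemma}[Elimination]
\label{lem:elim}
The set defined by a pinned chain with $r>0$ record variables is defined
by a computable finite family of pinned chains with $r-1$ record
variables.
\end{lemma}

Both proofs are in appendix~\ref{app:proofs}. The second removes the last
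record variable. Later constraints see it only through finitely many sets
of integers, and larger sets can only help them. Its value is assembled
from pieces of finitely many kinds. After a finite case split, each kind
occurs either a fixed number of times or as often as we wish. Pieces of
the first sort become new integer variables, or new pins on earlier
records. Pieces of the second sort can be chosen afresh at every use.

\subsection{Decidability}

\begin{lemma}
\label{lem:epad}
The set defined by a pinned chain without record variables is effectively
EPAD-definable.
\end{lemma}

\begin{proof}
Only productions $N\to n\mid u\mid N'\mid N'\pm N''$ matter. Give each
nonterminal a positive and a negative copy, and push signs to the leaves.
This gives a context-free grammar over letters $\pm n$ and $\pm u$, in
which the value of a derivation is the sum of its letters. By Parikh's
theorem, each constraint is a finite disjunction of statements
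\[
x\in b+\Nat p_1+\dots+\Nat p_r,
\]
where $b$ and the $p_j$ are affine forms in parameters and earlier
variables. Such a statement says that $x=b+v_1+\dots+v_r$ for some
integers $v_j$, where $p_j\mid v_j$ and $v_j$ is zero or has the sign of
$p_j$. To pass from integers to naturals, write each integer variable as
a difference, and name the absolute values of both sides of each
divisibility.
\end{proof}

\begin{theorem}[Decidability without widening]
\label{thm:main}
Suppose that values are exact, both allocators are finite and the proof
system is finite-state. From a program and a blame expression one can
compute an EPAD formula that defines the alarm set. In particular, the
blame problem is decidable, and so is emptiness of the alarm set.
\end{theorem}

\begin{proof}
Apply lemmas~\ref{lem:system}, \ref{lem:chains} and~\ref{lem:paths}.
Repeat lemma~\ref{lem:elim} until no record variables remain, and apply
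lemma~\ref{lem:epad} to each resulting chain.
\end{proof}

\subsection{Divisibility is unavoidable}

\begin{theorem}[Expressiveness]
\label{thm:express}
With exact values and monovariant allocators, every EPAD-definable subset
of $\Nat^k$ is the alarm set of a contract-free program whose only
primitives are $+$ and $=$. The program is computable from the formula in
polynomial time.
\end{theorem}

\begin{proof}
Order and disequality are positively definable from addition with extra
existential variables. So is $s\nmid t$, using divisibility:
\[
(s=0\wedge0<t)\ \vee\ \exists u,r\,(s\mid u\wedge t=u+r\wedge0<r<s).
\]
Binary coefficients can be removed by repeated doubling. We may thus
assume that the formula is $\exists x_1\dots x_m\,\varphi$, where
$\varphi$ is built by $\wedge$ and $\vee$ from atoms $s=t$ and $x\mid t$.
Here $x$ is a variable and $s,t$ are sums. Obtain $B_\varphi$ by
replacing $\vee$ with $\kw{amb}$ and $x\mid t$ with $t=\Mul(x)$, where
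$\Mul$ is the loop of figure~\ref{fig:intro}. The program is
\[
\slet{x_1}{\Mul(1)}\cdots\slet{x_m}{\Mul(1)}\sif{B_\varphi}{\fail}{0}.
\tag{$*$}
\]

Suppose a copy of $\Mul(A)$ is entered for the first time, with
continuation $\kappa$, and $A$ has the single value $n$. The frames that
it creates link only to each other or to the address of $\kappa$. The
only frames to which it returns a number, other than the lookup of $A$,
are $n+\hole$ and $\kappa$. So it can return exactly the multiples of
$n$, and once it has returned to $\kappa$ its frames are unreachable.

By induction on a run, each expression outside the loops is then
evaluated at most once, and each loop is entered at most once. Every
$x_i$ has one value, and every continuation address outside the loops
holds at most one continuation. Hence $\fail$ is reachable exactly when
the formula holds.
\end{proof}

Barros, Cadilhac and P\'erez~\cite{barros} prove that EPAD satisfiability
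is NEXP-complete under polynomial-time many-one reductions. The blame
problem of theorem~\ref{thm:main} is therefore NEXP-hard. We do not have
a matching upper bound. Since the $x_i$ in $(*)$ are exact, adding
multiplication as a primitive would express Hilbert's tenth problem.

\section{Exact control}
\label{sec:control}

In this section values and the continuation allocator are exact, and the
binding allocator is monovariant. An exact stack ties the result of a
recursion to the number of times it wrote to the store.

The language has no assignment, but merged bindings provide a weak
substitute. If $c$ is bound to $\lambda v.v$, then a call $c(E)$ adds the
value of $E$ to the set at the address of $v$, and returns any member of
that set. A program cannot insist on reading the latest value. So each
construction below proves only an inequality, and we use it once in each
direction.

\subsection{Numbers}

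For variables or literals $a,b,u,w$, each with a single value in $\Nat$,
define
\[
\begin{array}{l}
\kw{Count}(a,b,u,w)\;=\;\slet c{\lambda v.v}\\
\qquad\bigl(u=\mu g.\,\sif{\unk}{0}{(c(c(0)+b);\ a+g)}\bigr)\ \wedge\ \bigl(w=c(0)\bigr).
\end{array}
\]
Suppose it is evaluated once and the loop recurs $k$ times. The stack is
exact, so the loop returns $ka$. The final call $c(0)$ returns $jb$ for
some $j\leq k$, and every such $j$ is possible. Thus $\kw{Count}$ can
return $\kw{tt}$ exactly when
\[
u=ka\quad\text{and}\quad w=jb\quad\text{for some }0\leq j\leq k .
\]

\begin{theorem}
\label{thm:numbers}
With exact values, exact control and monovariant bindings, the alarm sets
are exactly the recursively enumerable subsets of $\Nat^k$. Each is
obtained from a contract-free program whose only primitives are $+$ and
$=$.
\end{theorem}

\begin{proof}
Alarm sets can be enumerated by running the machine. For the converse,
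consider
\[
\kw{Count}(1,x,y,z)\wedge\kw{Count}(x,1,z,y).
\]
Success of the first conjunct gives $z=jx$ with $j\leq y$, so $z\leq xy$.
Success of the second gives $z=kx$ with $y\leq k$, so $z\geq xy$. If
$z=xy$, both can succeed with $j=k=y$.

Every recursively enumerable set is Diophantine~\cite{mat}, and so is
defined by an existentially quantified conjunction of equations $x=1$,
$x+y=z$ and $xy=z$. Use the program $(*)$, with the expression above for
each product. Every copy of $\kw{Count}$ is evaluated at most once, and
every $x_i$ is bound at most once.
\end{proof}

The multiplication here is created by the approximation. In the fully
exact machine $c$ is the identity, and $\kw{Count}$ says only that
$a\mid u$ and $w=0$. For this family of programs, blame is decidable in
the exact machine and, by theorem~\ref{thm:main}, in the machine with
both allocators monovariant. It is undecidable in the machine between
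them.

\subsection{Pairs}

Represent binary words by $\overline\varepsilon=\kw{empty}$,
$\overline{0w}=(\overline w,\kw{ff})$ and
$\overline{1w}=(\kw{ff},\overline w)$. The expression
\[
\kw{Word}=\mu g.\,\kw{amb}(\kw{empty},\kw{cons}(g,\kw{ff}),\kw{cons}(\kw{ff},g))
\]
returns an arbitrary word. Let $\kw{sel}_u(E)$ read $u$ from left to
right, applying $\kw{car}$ for each $0$ and $\kw{cdr}$ for each $1$. Then
$\kw{sel}_u(\overline w)$ returns $\kw{empty}$ exactly when $u=w$. A
failed selection ends the run with a blame other than $\beta$.

Let $I=\{1,\dots,r\}$, and let $h,h':I^*\to\{0,1\}^*$ be morphisms.
Define
\[
\begin{array}{rcl}
\kw{Sub}_{h,h'}(x,y)&=&\slet c{\lambda v.v}
 \kw{empty?}(\mu g.\,\kw{amb}(x,E_1,\dots,E_r))\wedge\kw{empty?}(c(y)),\\[1mm]
E_i&=&\kw{sel}_{h(i)}\bigl(\kw{car}(\kw{cons}(g,\ c(\kw{sel}_{h'(i)}(c(y)))))\bigr).
\end{array}
\]
Write $w'\preceq w$ if $w'$ is obtained from $w$ by deleting letters.
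Suppose that $x$ and $y$ each hold one word and $\kw{Sub}$ is evaluated
once. Let $w$ list the indices chosen by the loop, innermost first. If
the loop returns, its result is $\kw{sel}_{h(w)}(x)$. By induction on
$w$, every value stored for $v$ is $\kw{sel}_{h'(w')}(y)$ for some
$w'\preceq w$. Success therefore implies
\[
x=\overline{h(w)}\quad\text{and}\quad y=\overline{h'(w')}
\quad\text{for some }w'\preceq w.
\]
Conversely, if these equations hold with $w'=w$, the expression can
succeed by always reading the result of the latest selection.

\begin{theorem}
\label{thm:pairs}
With exact values, exact control and monovariant bindings, the blame
problem is undecidable for programs without numbers or contracts, whose
only primitives are $\kw{cons}$, $\kw{car}$, $\kw{cdr}$ and
$\kw{empty?}$.
\end{theorem}

\begin{proof}
It is undecidable whether two morphisms $h_1,h_2:I^*\to\{0,1\}^*$ agree
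on some nonempty word~\cite{post}. Let $e$ map the letters of $I$ to
distinct binary words of the same positive length. Bind $x$ and $y$ by
two copies of $\kw{Word}$. Go to $\fail$ if $x$ is not $\kw{empty}$ and
\[
\kw{Sub}_{e,h_j}(x,y)\wedge\kw{Sub}_{h_j,e}(y,x)
\]
succeeds for both $j=1$ and $j=2$.

A solution $w$ gives a run to $\fail$ with $x=\overline{e(w)}$ and
$y=\overline{h_1(w)}$. Conversely, in a run to $\fail$ we have
$x=\overline{e(w)}$ for a nonempty $w$, which is unique because $e$ is
injective. For each $j$, the two tests give $w'\preceq w\preceq w''$ with
$y=\overline{h_j(w')}=\overline{h_j(w'')}$. Morphisms preserve $\preceq$,
and $\preceq$ is antisymmetric. So $y=\overline{h_j(w)}$ for both $j$.
\end{proof}

\section{Exact environments}
\label{sec:env}

With exact environments, we can avoid both remaining approximations by
using continuation-passing style. Some care is needed because functions
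are unary. A curried call pushes a frame, which may be merged with older
frames. A pair built by $\kw{cons}$ may be widened. We therefore use only
\emph{tail forms} $T$:
\[
T::=A\;A\mid\sif XTT\qquad\qquad A::=X\mid\kw{ff}\mid\lambda X.T .
\]
A tail form applies no primitive and stores no continuation other than
$\kw{halt}$. With an exact binding allocator, the machine therefore
follows its ordinary deterministic reduction.

Pairs can be programmed in this fragment. For $b\in\{0,1\}$ let
\[
\begin{array}{rcl}
\kw{get}_b(A)&=&\lambda k_0.\,k_0\,(\lambda k_1.\,k_1\,(\lambda s.\,\sif s{(s\;A)}{(k_b\;\kw{ff})})),\\
\kw{pair}(A_0,A_1)&=&\lambda v.\,v\,(\lambda r.\,\sif r{(r\,(\lambda t.\,\sif t{(t\;\kw{ff})}{T_1}))}{T_0}),\\
T_b&=&v\,(\lambda r.\,r\,(\lambda t.\,t\,(\lambda j.\,j\;A_b))).
\end{array}
\]
When $v$ is $\kw{get}_b(A)$, its first call binds $k_0$ and $k_1$ to the
two testing functions and binds $s$ to $\kw{ff}$. The call
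$k_b\;\kw{ff}$ then leads to $T_b$. The second call of $v$ binds $s$ to
$\lambda j.\,j\;A_b$. Hence
\[
\kw{pair}(A_0,A_1)\;\kw{get}_b(A)\ \step^+\ A\;A_b .
\tag{$\dagger$}
\]

\begin{theorem}
\label{thm:env}
If the binding allocator is exact, then the blame problem is undecidable
for tail forms, for every widening and every continuation allocator.
\end{theorem}

\begin{proof}
We adapt Plotkin's translation~\cite{plotkin} of the pure call-by-value
$\lambda$-calculus. With all new variables fresh, put
\[
\begin{array}{c}
x^\circ=x,\qquad
(\lambda x.M)^\circ=\lambda p.\,p\;\kw{get}_0(\lambda x.\,p\;\kw{get}_1(\lambda k.\,\den Mk)),\\[1mm]
\den WA=A\;W^\circ\ \text{ for a value }W,\qquad
\den{M\,N}A=\den M(\lambda f.\,\den N(\lambda x.\,f\;\kw{pair}(x,A))).
\end{array}
\]
The translation yields tail forms and commutes with substitution of
values. Translate evaluation contexts by $\hole^\circ=\lambda x.\,\fail$
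and
\[
\mathcal E[\hole\,N]^\circ=\lambda f.\,\den N(\lambda x.\,f\;\kw{pair}(x,\mathcal E^\circ)),\qquad
\mathcal E[W\,\hole]^\circ=\lambda x.\,W^\circ\;\kw{pair}(x,\mathcal E^\circ).
\]
Represent a closed term $M$ in focus within $\mathcal E$ by
$\den M\mathcal E^\circ$. Moving the focus into an operator leaves the
representation unchanged and cannot repeat forever. Moving it from an
evaluated operator to the operand takes one step. By $(\dagger)$, a
$\beta$-reduction takes a positive finite number of steps. A value in the
empty context steps to $\fail$. So $\den M\hole^\circ$ reaches $\fail$
exactly when $M$ terminates, which is undecidable.
\end{proof}

We can now complete figure~\ref{fig:intro}.

\begin{theorem}[Classification]
Let values be exact or widened, and let each allocator be exact or
finite. If the binding allocator is finite, the proof system is
finite-state, and values are widened or the continuation allocator is
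finite, then the blame problem is decidable. In each of the other five
combinations it is undecidable, already for contract-free programs with
monovariant choices of the finite allocators.
\end{theorem}

\begin{proof}
Theorems~\ref{thm:main}, \ref{thm:numbers} and~\ref{thm:env} cover
everything except finite binding allocation with widened values, where
the argument is known~\cite{thvh,earl,saam}. In that case there are
finitely many values, frames and stores of bindings. A finite
continuation allocator gives a finite system. An exact one gives a
pushdown system, whose reachable control states are
computable~\cite{bem}.
\end{proof}

\section{Related work}
\label{sec:related}

\paragraph{Verification of higher-order contracts}
The language, the machine and its three approximations are due to
Tobin-Hochstadt and Van Horn~\cite{thvh}, following Van Horn and
Might~\cite{aam}. Their decidability theorem comes from finiteness of the
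state space and covers reachability of any state. Ours concerns blame and
removes the finiteness assumption on values. Nguyen et
al.~\cite{jfp,stateful} add solvers, relatively complete counterexamples
and mutable state. Their relative completeness concerns the errors of the
program itself and does not promise termination. We decide exactly which
alarms a particular infinite abstraction raises. Those alarms may still
be false for the program.

\paragraph{Pushdown analysis}
CFA2~\cite{cfa2}, pushdown control-flow analysis~\cite{earl,saam} and
their successors~\cite{aac,p4f} match calls with returns over a finite
domain of abstract values. Gilray et al.~\cite{p4f} obtain this precision
at no asymptotic cost when the store is global.
Theorems~\ref{thm:numbers} and~\ref{thm:pairs} show that with per-state
stores and exact values, the same refinement costs decidability.

\paragraph{Set-based analysis}
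Describing unbounded data by tree grammars goes back to
Reynolds~\cite{reynolds} and Jones and Muchnick~\cite{jones}. It
underlies Heintze's set-based analysis~\cite{heintze}, which Meunier et
al.~\cite{meunier} extend to contracts. The cancellation of selectors
against constructors in lemma~\ref{lem:paths} comes from this tradition.
In a set-based analysis, the occurrences of a variable range
independently over one set. A chain also has individual variables, whose
values are shared by all later grammars. Lemma~\ref{lem:elim} deals with
this sharing.

\paragraph{Exact numerical analysis}
Gawlitza and Seidl~\cite{gawlitza} compute least interval invariants
without widening, and Godoy and Tiwari~\cite{godoy} use Parikh images to
check invariants of restricted recursive programs. The closest result to
theorems~\ref{thm:main} and~\ref{thm:express} is the equivalence of EPAD
with reachability in parametric one-counter automata, due to Haase et
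al.~\cite{haase}. The idea that a loop adding a parameter expresses
divisibility appears there. Their automata have one counter with zero
tests, while our systems have many growing sets of integers and trees.
Summarizing a run by the first occurrences of its actions, as in
lemma~\ref{lem:chains}, is familiar from parameterized
verification~\cite{egm}.

\section{Conclusion}

Of the three approximations, only the bound on environments is
indispensable for deciding blame. It must be accompanied by one of the
other two, and under our finite-state assumptions either will do. When
control is bounded, pairs and linear arithmetic can remain exact, and the
machine's alarms are described by existential formulas about addition and
divisibility. The precise complexity of this case remains open.

\begin{thebibliography}{99}
\small
\setlength{\itemsep}{0pt}
\bibitem{barros} I.~Barros, M.~Cadilhac, and G.~A. P\'erez.
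NEXP-completeness of existential Presburger arithmetic with divisibility.
arXiv:2606.14167, 2026.
\bibitem{beltyukov} A.~P. Bel'tyukov. Decidability of the universal theory
of natural numbers with addition and divisibility. \emph{J. Soviet Math.}
14, 1980.
\bibitem{bem} A.~Bouajjani, J.~Esparza, and O.~Maler. Reachability
analysis of pushdown automata: Application to model-checking.
\emph{CONCUR}, 1997.
\bibitem{earl} C.~Earl, M.~Might, and D.~Van Horn. Pushdown control-flow
analysis of higher-order programs. \emph{Scheme Workshop}, 2010.
\bibitem{egm} J.~Esparza, P.~Ganty, and R.~Majumdar. Parameterized
verification of asynchronous shared-memory systems. \emph{CAV}, 2013.
\bibitem{gawlitza} T.~Gawlitza and H.~Seidl. Precise fixpoint computation
through strategy iteration. \emph{ESOP}, 2007.
\bibitem{p4f} T.~Gilray, S.~Lyde, M.~D. Adams, M.~Might, and D.~Van Horn.
Pushdown control-flow analysis for free. \emph{POPL}, 2016.
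\bibitem{godoy} G.~Godoy and A.~Tiwari. Invariant checking for programs
with procedure calls. \emph{SAS}, 2009.
\bibitem{haase} C.~Haase, S.~Kreutzer, J.~Ouaknine, and J.~Worrell.
Reachability in succinct and parametric one-counter automata.
\emph{CONCUR}, 2009.
\bibitem{heintze} N.~Heintze. Set-based analysis of ML programs.
\emph{LFP}, 1994.
\bibitem{aac} J.~I. Johnson and D.~Van Horn. Abstracting abstract control.
\emph{DLS}, 2014.
\bibitem{jones} N.~D. Jones and S.~S. Muchnick. Flow analysis and
optimization of LISP-like structures. \emph{POPL}, 1979.
\bibitem{lipshitz} L.~Lipshitz. The Diophantine problem for addition and
divisibility. \emph{Trans. AMS} 235, 1978.
\bibitem{mat} Y.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press,
1993.
\bibitem{meunier} P.~Meunier, R.~B. Findler, and M.~Felleisen. Modular
set-based analysis from contracts. \emph{POPL}, 2006.
\bibitem{jfp} P.~C. Nguyen, S.~Tobin-Hochstadt, and D.~Van Horn.
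Higher-order symbolic execution for contract verification and refutation.
\emph{JFP} 27, 2017.
\bibitem{stateful} P.~C. Nguyen, T.~Gilray, S.~Tobin-Hochstadt, and
D.~Van Horn. Soft contract verification for higher-order stateful
programs. \emph{POPL}, 2018.
\bibitem{parikh} R.~J. Parikh. On context-free languages. \emph{J. ACM}
13, 1966.
\bibitem{plotkin} G.~D. Plotkin. Call-by-name, call-by-value and the
$\lambda$-calculus. \emph{TCS} 1, 1975.
\bibitem{post} E.~L. Post. A variant of a recursively unsolvable problem.
\emph{Bull. AMS} 52, 1946.
\bibitem{reynolds} J.~C. Reynolds. Automatic computation of data set
definitions. \emph{IFIP Congress}, 1968.
\bibitem{thvh} S.~Tobin-Hochstadt and D.~Van Horn. Higher-order symbolic
execution via contracts. \emph{OOPSLA}, 2012. arXiv:1103.1362.
\bibitem{aam} D.~Van Horn and M.~Might. Abstracting abstract machines.
\emph{ICFP}, 2010.
\bibitem{saam} D.~Van Horn and M.~Might. Systematic abstraction of
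abstract machines. \emph{JFP} 22, 2012.
\bibitem{cfa2} D.~Vardoulakis and O.~Shivers. CFA2: A context-free
approach to control-flow analysis. \emph{ESOP}, 2010.
\end{thebibliography}

\appendix

\section{Auxiliary definitions}
\label{app:defs}

The remaining transitions follow the reductions of~\cite[\S4]{thvh}. A
value \emph{may satisfy} a predicate if it does not refute it, and
\emph{may fail} it if it does not prove it. The variable $Y$ is reserved.

\paragraph{Modules and remembered contracts}
Given $(\kw{module}\;f\;C\;E)$, the control $(f^f,\rho)$ steps to
$(E,\emptyset)$. For $g\neq f$, the control $(f^g,\rho)$ steps to
$(\kw{mon}^{f,g}_f(C,E),\emptyset)$, with $\unk\cdot C$ in place of $E$
if $E$ is $\unk$. The state $\st{V,\sigma,\hole\cdot(C,\rho)::a}$ steps
to $\st{V\cdot(C,\rho),\sigma,a}$, adding $(C,\rho)$ to the remembered
set. A symbolic value in control position may \emph{split}, by replacing
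a remembered disjunction with one disjunct or by unfolding a remembered
recursive contract.

\paragraph{Other applications}
The state $\st{V,\sigma,(V'\,\hole)^\ell::a}$ steps to
$\kw{blame}^\ell_\Lambda$ if $V'$ may fail $\kw{proc?}$. If
$V'=\unk/\mathcal C$ may satisfy $\kw{proc?}$, it steps to
$\st{c,\sigma\sqcup[b\mapsto V],a}$, where $c$ is either
\[
\unk/\{(D,\rho[X\mapsto b]):(C\mapsto\lambda X.D,\rho)\in\mathcal C\}
\qquad\text{or}\qquad(\kw{havoc}\;Y,[Y\mapsto b]).
\]
Here $\kw{havoc}=\mu y.\lambda x.\,\kw{amb}(y\,(x\;\unk),\,y\;\kw{car}(x),\,y\;\kw{cdr}(x))$.

\paragraph{Monitors}
A contract is flat if it contains no function contract. Left disjuncts
are required to be flat. A flat contract $C$ is compiled to a predicate
$\kw{fc}(C)$:
\[
\begin{array}{c}
\kw{fc}(\kw{flat}(E))=E\qquad\kw{fc}(X)=X\qquad\kw{fc}(\mu X.C)=\mu X.\kw{fc}(C)\\
\kw{fc}(C\wedge D)=\lambda y.\,\kw{fc}(C)\,y\wedge\kw{fc}(D)\,y\qquad
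\kw{fc}(C\vee D)=\lambda y.\,\sif{(\kw{fc}(C)\,y)}{\kw{tt}}{(\kw{fc}(D)\,y)}\\
\kw{fc}(\st{C,D})=\lambda y.\,\kw{cons?}(y)\wedge\kw{fc}(C)\,\kw{car}(y)\wedge\kw{fc}(D)\,\kw{cdr}(y)
\end{array}
\]
Consider the state $\st{V,\sigma,\kw{mon}^{f,g}_h((C,\rho),\hole)::a}$.
If $C$ is flat and $V$ proves it, the state steps to
$\st{V\cdot(C,\rho),\sigma,a}$. It steps to $\kw{blame}^f_h$ if $C$ is
flat and $V$ refutes it. It also does so if $C$ is a function contract or
a non-flat pair contract, and $V$ may fail $\kw{proc?}$ or $\kw{cons?}$
respectively. Finally, it steps to
$\st{(E,\rho[Y\mapsto b]),\sigma\sqcup[b\mapsto V],a}$ according to the
following table. All rows but the first are for non-flat $C$, and omitted
labels are $f,g,h$.
\[
\begin{array}{lll}
C&E&\text{condition on }V\\ \hline
\text{flat}&\sif{(\kw{fc}(C)\,Y)}{(Y\cdot C)}{\kw{blame}^f_h}&\text{leaves $C$ open}\\
C_1\mapsto\lambda X.C_2&\lambda X.\,\kw{mon}(C_2,Y\;\kw{mon}^{g,f}_h(C_1,X))&\text{may satisfy }\kw{proc?}\\
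\st{C_1,C_2}&\kw{cons}(\kw{mon}(C_1,\kw{car}(Y')),\kw{mon}(C_2,\kw{cdr}(Y')))&\text{may satisfy }\kw{cons?}\\
\mu X.C_1&\kw{mon}([C/X]C_1,Y)\\
C_1\wedge C_2&\kw{mon}(C_2,\kw{mon}(C_1,Y))\\
C_1\vee C_2&Y&\text{proves }C_1\\
C_1\vee C_2&\kw{mon}(C_2,Y)&\text{refutes }C_1\\
C_1\vee C_2&\sif{(\kw{fc}(C_1)\,Y)}{(Y\cdot C_1)}{\kw{mon}(C_2,Y)}&\text{leaves $C_1$ open}
\end{array}
\]
Here $Y'$ abbreviates $Y\cdot\kw{flat}(\kw{cons?})$. Taking subcontracts
and unfolding recursive contracts yields only finitely many contracts. A
program therefore gives rise to finitely many expressions.

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of lemma~\ref{lem:system}]
\emph{Encoding.} Field names are pairs $(i,t)$ with $i\in\{1,2\}$ and $t$
a tag. The field has record sort exactly when $t$ is the tag of a pair.
Let $\dat(V)$ be $n$ if $V$ is the number $n$, and $0$ if $V$ is an atom.
For a pair with components $V_1,V_2$, let
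\[
\dat(V)=\{(1,\tg(V_1)):\dat(V_1),\ (2,\tg(V_2)):\dat(V_2)\}.
\]
A value is determined by its tag and its datum. Remembering a contract
changes only the tag.

A store entry contains at most one value. There are finitely many entries
without a value, namely suspended $\mu$-closures and some continuations.
For the other entries we create one cell for each address and each entry
with its value replaced by a tag. The cell holds the data of the matching
entries. The \emph{skeleton} of a state consists of its control and
continuation with values replaced by tags, the value-free part of its
store, and the states of the allocators. There are finitely many
skeletons. A state is determined by its skeleton, its cells and at most
two data \emph{in hand}, one in the control and one in the top frame.

\emph{One datum suffices.} Two data are in hand only when a value faces a
frame $V\,\hole$ or $O(V,\hole)$. This situation is entered by const, var
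or pop. So the newer datum is a constant, a parameter, or a datum just
read from a cell. Apart from splitting, which changes only a tag, the
next step is prim or an application, and it consumes both data. No cell
changes in between. We may therefore record the origin of the newer datum
in the skeleton, and postpone reading it until that step. If its cell is
empty, the simulation gets stuck there, without having passed through
blame.

Now at most one datum is in hand. Call it $\kw{acc}$, and call a skeleton
\emph{busy} if $\kw{acc}$ is present and \emph{idle} otherwise. Using
finitely many intermediate skeletons, we express each transition by the
following actions.
\begin{enumerate}
\item From idle to busy: load a constant, a parameter or a member of a
  cell.
\item From busy to busy: set $\kw{acc}:=t$, where $\kw{acc}$ occurs
  exactly once in $t$ and the other leaves are constants, parameters or
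  cells.
\item From busy to idle: write $\kw{acc}$ to a cell, or test
  $\kw{acc}\bowtie0$.
\end{enumerate}
To \emph{drop} $\kw{acc}$ is to write it to a cell of its sort that is
never read. A step that changes only the skeleton is
$\kw{acc}:=\kw{acc}$ if the skeleton is busy. If it is idle, the step
loads $0$ and drops it.

\emph{The rules.} Const, var and pop load a datum, postpone a load, or
change only the skeleton. Rec, shift, module references, remembering and
splitting change only the skeleton. In push the control is not a value.
If the stored frame contains a value, its datum is $\kw{acc}$, which is
written, and the new state is idle. The rule for $\kw{if}$ drops
$\kw{acc}$. A monitor inspects only the tag, and then retains, drops or
writes $\kw{acc}$.

Addition, subtraction and $\kw{cons}$ are actions of the second form. So
is selection from a concrete pair: guess the tag $t$ of the component and
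select field $(i,t)$. A comparison of concrete numbers forms their
difference, guesses the result and tests it, and loads $0$ for the
Boolean. An application forms the record of operator and operand. It then
drops the record if it blames, and otherwise selects and writes the
operand, loading $0$ if the result is symbolic. In all remaining cases of
prim, the answers depend only on tags. We drop the operand, or the record
of both operands, and load $0$ unless the answer is blame. When the
control is $\beta$, we drop $\kw{acc}$ if it is present and move to a new
idle target.

\emph{The system.} Its control states are the idle skeletons. For idle
$p$ and busy $s$, take a nonterminal $N_{p,s}$. A load of $t$ from $p$ to
$s$ gives the production $N_{p,s}\to t$. An action $\kw{acc}:=t$ from $s$
to $s'$ gives $N_{p,s'}\to[N_{p,s}/\kw{acc}]t$. Cells do not change
during a busy stretch, and $\kw{acc}$ occurs exactly once in each $t$.
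Hence $\den{N_{p,s}}_\sigma$ is exactly the set of accumulators with
which a busy stretch from $p$ can arrive at $s$. Each write or test from
$s$ to an idle $q$ gives, for every $p$, the corresponding edge from $p$
to $q$ with nonterminal $N_{p,s}$.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:paths}]
By adding nonterminals, assume that each right-hand side is a constant, a
variable, a nonterminal, or one operator applied to nonterminals. We want
to simplify $\{\alpha:t,\alpha':t'\}.\alpha$ to $t$. This forgets that
$t'$ must be defined, so we first make such requirements explicit.

For a set $K$ of nonterminals, let $G|_K$ be $G$ without the
record-building productions that have an argument outside $K$. Consider a
constraint $x\in(G,S)$. Choose a list $N_1,\dots,N_r$ of distinct
nonterminals, put $K_j=\{N_1,\dots,N_j\}$, and replace the constraint by
\[
w_1\in(G|_{K_0},N_1),\quad\dots,\quad w_r\in(G|_{K_{r-1}},N_r),\quad
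x\in(G|_{K_r},S),
\]
with new variables $w_j$. Doing this for all constraints and all choices
of lists gives a finite family of chains. Their solutions restrict to
solutions of the original.

Conversely, take a solution of the original. List the nonterminals of $G$
with nonempty denotation, ordered by the least height of a derivation
with a defined value. Subderivations of such a derivation have defined
values too. So a least-height derivation for $N_j$ uses only $K_{j-1}$
below its root, and any derivation of the value of $x$ uses only $K_r$.
The solution therefore extends to a chain in the family.

Now consider any grammar in one of these chains, and suppose that the
preceding constraints hold. Both arguments of each of its record-building
productions have nonempty denotations. Close the grammar under this rule:
if $N\to M.\alpha$, and $M$ reaches $M'$ by zero or more unit
productions, and $M'\to\{\alpha:N',\alpha':N''\}$ with the fields in
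either order, then add $N\to N'$. The process terminates. It changes no
denotation, because $\den{N''}\neq\emptyset$.

In the closed grammar, a smallest term with a given value has no subterm
$\{\alpha:t,\alpha':t'\}.\alpha$, since an added production derives $t$
in its place. All its selections therefore occur in subterms
$y.\alpha_1\cdots\alpha_j$ with $y$ a record variable. For each $N$ and
$y$, the words $\alpha_1\cdots\alpha_j$ for which $N$ derives this term
form a regular language $R_{N,y}$: the unit, selection and variable
productions are a left-linear grammar for it. Delete the selection
productions and the productions of record variables, and add
$N\to y.R_{N,y}$, reading words as traces with empty sets of pins.
Denotations are again unchanged. By induction along the chain, so are its
solutions.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:elim}]
Let $x\in(G,S)$ constrain the last record variable. All later variables
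are integers, so we may delete the record nonterminals from their
grammars. They then mention $x$ only in integer queries $x.R$. Take one
complete deterministic automaton on traces that recognizes each of these
languages $R$, with initial state $q_0$ and accepting set $Q_R$. Write
$q\cdot w$ for the state reached from $q$ on $w$. For a datum $d$ with
pins, let $L_{q,q'}(d)$ be the set of integers at leaves whose traces
lead from $q$ to $q'$. The query $x.R$ then denotes
$\bigcup_{q'\in Q_R}L_{q_0,q'}(x)$.

\emph{Decomposing $x$.} A \emph{source} is an integer nonterminal of $G$,
or a record query $y.R$ occurring in $G$. A value of $S$ is a tree of
record constructors whose holes are filled independently from sources. A
\emph{kind} is a triple $[s,q,\pi]$ of a source, an automaton state and a
set of pins of $x$. It describes a hole filled from $s$, entered in state
$q$, and containing the pins $\pi$.

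Form a context-free grammar $\Gamma$ whose terminals are the kinds and
whose nonterminals are the triples $[N,q,\pi]$ with $N$ of record sort.
Its start symbols are all $[S,q_0,\pi]$. A production $N\to N'$ or
$N\to y.R$ of record sort gives $[N,q,\pi]\to[N',q,\pi]$ or
$[N,q,\pi]\to[y.R,q,\pi]$. A production
$N\to\{\alpha_1:N_1,\alpha_2:N_2\}$ gives
\[
[N,q,\pi_0\uplus\pi_1\uplus\pi_2]\ \to\
[N_1,\ q\cdot\pi_0\alpha_1,\ \pi_1]\ [N_2,\ q\cdot\pi_0\alpha_2,\ \pi_2],
\]
where the pins $\pi_0$ are placed on the new node.

A \emph{filling} of $[s,q,\pi]$ is a member of $\den s$ with some of the
pins in $\pi$ placed on it. It is \emph{full} if all of them are placed.
A derivation of $\Gamma$, with a filling $d_h$ for each terminal
occurrence $h$, describes a legal pinned value of $x$. Every legal pinned
value has such a description with full fillings. If $q_h$ is the state in
the kind of $h$, then
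\[
L_{q_0,q'}(x)=\bigcup_hL_{q_h,q'}(d_h).
\tag{1}
\]

\emph{Counting holes.} Apply Parikh's theorem to $\Gamma$. For each
linear set and each subset of its periods, form a vector $\phi$ indexed
by kinds. It is $\omega$ wherever one of the chosen periods is nonzero,
and equals the base vector elsewhere. These finitely many vectors have
two properties.
\begin{enumerate}
\item[(i)] For every derivation there is a $\phi$ such that each kind $k$
  occurs exactly $\phi(k)$ times if $\phi(k)$ is finite, and at least
  once otherwise. To see this, choose the periods that have positive
  coefficients.
\item[(ii)] For every $\phi$ and every $m$, there is a derivation in
  which each kind $k$ occurs exactly $\phi(k)$ times if $\phi(k)$ is
  finite, and at least $m$ times otherwise.
\end{enumerate}
Distinct holes of a derivation have disjoint sets of pins. By (ii), a
kind with $\phi(k)=\omega$ therefore has no pins.

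\emph{The chain for $\phi$.} For each kind $k$ with $\phi(k)$ finite,
create $\phi(k)$ \emph{named holes}. Their sets of pins are disjoint, by
(ii). Remove $x$. To each later grammar add a copy of the integer
productions of $G$ and new integer nonterminals $B_{q'}$. Replace each
production $N\to x.R$ by the productions $N\to B_{q'}$ for $q'\in Q_R$.
The following cases give the productions of $B_{q'}$, and new integer
constraints that are inserted where $x$ stood. A \emph{witness} for a set
is a new variable constrained to lie in it and otherwise unused.
\begin{enumerate}
\item[(a)] For a named hole $h$ of kind $[N,q,\pi]$, insert
  $u_h\in(G,N)$ and add $B_{q\cdot\pi}\to u_h$.
\item[(b)] For a kind $[N,q,\emptyset]$ with value $\omega$, insert a
  witness for $\den N$ and add $B_{q\cdot\emptyset}\to N$.
\item[(c)] For a named hole $h$ of kind $[y.R,q,\pi]$, give $y$ the pins
  in $\pi$ and a new pin $\#_h$. Consider the trace
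  $\pi_0\alpha_1\cdots\alpha_j\pi_j$ of a leaf of $y$. Call position $i$
  a \emph{$q'$-cut} if
  \begin{itemize}
  \item the prefix $\pi_0\alpha_1\cdots\alpha_i\pi_i$, restricted to the
    old pins of $y$, lies in $R$, and
  \item the suffix $\pi_i\alpha_{i+1}\cdots\alpha_j\pi_j$, restricted to
    the pins in $\pi$, leads from $q$ to $q'$.
  \end{itemize}
  Let $R_{h,q'}$ consist of the leaf traces that have a $q'$-cut $i$ with
  $\#_h\in\pi_i$. It is regular, since an automaton can guess the cut.
  Add $B_{q'}\to y.R_{h,q'}$ for every $q'$, and insert a witness for the
  union of these queries.
\item[(d)] For a kind $[y.R,q,\emptyset]$ with value $\omega$, proceed as
  in (c), but add no pin and allow the cut at any position.
\end{enumerate}
Make all old queries ignore the added pins, by taking the inverse image
of their languages under the map that erases those pins. The result is a
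pinned chain with one record variable fewer. We show that the solutions
of these chains and of the original agree on the parameters and the old
integer variables.

\emph{From the original chain.} Given a solution, describe $x$ by a
derivation with full fillings, and choose $\phi$ by (i). Match the named
holes with the holes of their kinds. In case (a), let $u_h$ be the
filling. In case (c), put $\#_h$ on the node of $y$ from which the
filling was copied, and put the pins in $\pi$ at the corresponding nodes
of that subtree. The witnesses exist because every kind concerned occurs
and every datum has a leaf.

For each hole $h$, the productions added for it or for its kind generate
all of $L_{q_h,q'}(d_h)$. By (1), $\den{B_{q'}}\supseteq L_{q_0,q'}(x)$.
Denotations are monotone, so the later constraints still hold. The
earlier constraints ignore the added pins.

\emph{To the original chain.} Given a solution of the chain for $\phi$,
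fix a derivation of the value of each later variable. Let $m$ be the
total number of occurrences of nonterminals $B_{q'}$ in these
derivations, and take a derivation of $\Gamma$ as in (ii).

Fill a named hole of case (a) with $u_h$, placing all its pins on that
leaf. For a named hole of case (c), the witness shows that $\#_h$ lies on
a node whose old trace is in $R$. Fill the hole with the datum $d_h$ at
that node, keeping those pins of $\pi$ that lie within it. Since $\#_h$
marks only one node, $L_{q,q'}(d_h)$ is exactly the denotation of
$y.R_{h,q'}$.

Each occurrence of a $B_{q'}$ that uses a production from (b) or (d) is
given its own hole of the corresponding kind. There are enough holes by
the choice of $m$. In case (b), fill it with the integer derived. In case
(d), fill it with the datum at the cut of the trace that was used. Fill
all remaining holes arbitrarily, which the witnesses make possible.

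This gives a legal pinned value of $x$. By (1), every integer that the
fixed derivations obtained from $B_{q'}$ lies in $L_{q_0,q'}(x)$. Each
use of $N\to B_{q'}$ can thus be replaced by the original production
$N\to x.R$, and all the original constraints hold.
\end{proof}

\end{document}
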